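\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Optimal prediction of counterfactual outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Orthogonal meta-learners, such as the i-learner of Vansteelandt and Morzywo{\l}ek (2023), search a chosen class for the predictor with the smallest counterfactual prediction error. Their guarantees are upper bounds that rely on positivity, and they leave open how well this task can be done at all. We answer this question up to logarithmic factors, for every totally bounded class of predictors, every bounded loss, every propensity score and every convex model for a dichotomous outcome. The class may be non-convex and misspecified. The minimax excess error at sample size $n$ is determined by a variational problem that involves only one observation. It is the largest cost of not knowing the truth, over priors under which each nat of side information improves the prediction of one observation by at most $1/n$ nats. When outcome probabilities stay away from 0 and 1, it is also a localized Gaussian complexity, in which the variance of the loss is traded optimally against its bias. The first characterization extends to black-box nuisance estimates, and in fact holds in every convex model with bounded densities.

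\medskip\noindent
Key-words: Causal prediction; Information bottleneck; Minimax regret; Orthogonal learner; Positivity; Strong data processing.

\section{Introduction}

Clinical decision support calls for predictions of the outcome $Y^1$ that a patient would have under treatment. These are often based on a subset $Z$ of the covariates $L$ that are needed to adjust for confounding. Vansteelandt and Morzywo{\l}ek (2023) cast this as the minimization of
\begin{equation}\label{mse}
E\left[\{Y^1-m(Z)\}^2\right]
\end{equation}
over a class $\Gamma$, which need not contain $E(Y^1|Z)$. Their i-learner imputes the missing outcomes within the outcome space. It targets the imputations so that the result inherits the behaviour of an orthogonal learner (Foster and Syrgkanis, 2023; Kennedy, 2023). Van der Laan, Carone and Luedtke (2024) and Luedtke and Fukumizu (2025) treat wider families of losses.

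This theory bounds the error of particular learners, assuming that the propensity score is bounded away from zero. In the critical care study that motivated the i-learner, some propensity scores were extreme, and several learners were unstable. In such cases one would like to know whether the fault lies with the learner or with the problem. The same question arises for the extensions that those authors leave open: weighted prediction errors, general classes, and the joint prediction of $Y^0$ and $Y^1$ when only their contrast is smooth.

General answers exist in special situations. Metric entropy determines minimax rates when the loss is comparable to an information distance (Birg\'e, 1983; Yang and Barron, 1999). This fails under weak overlap, where the loss weighs heavily the patients about whom the data say least. For a scalar linear functional over a convex model, a two-point modulus gives the answer (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Mou et al.\ (2023) develop this without positivity, with matching bounds for kernel classes. For vector targets, Juditsky and Nemirovski (2018, 2020) prove near-optimality of linear and polyhedral estimates over ellitopes and related sets. For general decision problems in convex models, the bounds of Chen et al.\ (2024) leave a polynomial gap. A recent preprint (arXiv:2612.44285) characterizes offline bandits with $K$ actions and a convex reward class within a factor of order $\log\log K$. There, the decisions are the sampled actions themselves. As far as we know, no near-exact characterization covers an arbitrary class and loss when the observations and the decisions are unrelated in structure.

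In this article we give one. We single out the priors that satisfy a strong data processing inequality with constant $1/N$ for one observation. We then show that the minimax regret from $n$ observations is the regret from \emph{no} observations under the worst such prior, with $N\approx n$. The lower bound comes from repeating an imputation step, and the upper bound from repeating a targeting step. By duality, localized complexities of the kind used to analyse orthogonal learners turn out to be lower bounds as well, once the loss has been chosen optimally.

\section{Proposal}

\subsection{Minimizing excess counterfactual prediction error}\label{sec:setup}

We observe $n$ i.i.d.\ copies of $O=(L,A,Y)$, with $A$ a dichotomous treatment and $Y=Y^A$. The law $P$ of the full data $(L,A,Y^0,Y^1)$ belongs to a model $\PP$. The risk $R_P(m)$ of a predictor $m\in\Gamma$ is the expectation under $P$ of a loss with values in $[0,1]$, such as (\ref{mse}). Write $r(P)=\inf_{m\in\Gamma}R_P(m)$. Our object is the minimax regret
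\[
M_n=\inf_{\hat m}\sup_{P\in\PP}\left\{E\,R_P(\hat m)-r(P)\right\},
\]
where $\hat m$ ranges over all learners with values in $\Gamma$, possibly randomized. We assume the following.
\begin{itemize}
\item[(A1)] $\PP$ is convex.
\item[(A2)] There is a probability measure $\nu$ such that, under each $P\in\PP$, $O$ has a $\nu$-density $p\le B$.
\item[(A3)] $\Gamma$ is totally bounded for the distance $\sup_{P\in\PP}|R_P(m)-R_P(m')|$.
\end{itemize}

Our leading case is the following. The outcome is dichotomous, and treatment is unconfounded given $L$. The law of $L$ and the propensity score $g(L)=P(A=1|L)$ are given, and $Q(L)=E(Y^1|L)$ ranges over a convex set of $[0,1]$-valued functions, possibly all of them. The outcomes of the untreated are discarded. Let $\nu$ keep the law of $(L,A)$ and draw the outcome from a fair coin. Then (A1) and (A2) hold with $B=2$, \emph{whatever the propensity score}; it may even vanish. For the loss (\ref{mse}), outcomes in $[0,1]$ reduce to this case, since replacing $Y$ by a Bernoulli$(Y)$ draw preserves $Q$ and hence the regret.

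The assumptions continue to hold when the loss is weighted by $g(1-g)$ or by $1-g$. They hold when both arms are used and the pair of outcome regressions lies in a convex set, for instance one that constrains only their difference. They also hold when the outcome model is unrestricted and $L$ has an unknown density bounded by $B/2$ relative to some probability measure. Estimated nuisance parameters are treated in Section \ref{sec:nuisance}. The two theorems below use nothing about $O$ or the loss beyond their stated assumptions.

\subsection{Constructing hard problems from one observation}

By a prior we mean a distribution $\pi$ on the index $\theta$ of a finite list of laws $P_\theta\in\PP$. Let $P_\pi=\sum_\theta\pi_\theta P_\theta$, with observed-data density $p_\pi$, and let $D(\cdot\|\cdot)$ denote Kullback--Leibler divergence. We call $\pi$ \emph{$N$-spread} if
\begin{equation}\label{spread}
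N\,D(p_\rho\|p_\pi)\le D(\rho\|\pi)\qquad\text{for every distribution $\rho$ on the list.}
\end{equation}
This is the strong data processing inequality of Ahlswede and G\'acs (1976) for the channel from $\theta$ to one observation. It says that the prior must be reweighted heavily before the predicted law of $O$ changes much. Define
\begin{equation}\label{J}
J(N)=\sup\Big\{r(P_\pi)-\sum_\theta\pi_\theta\, r(P_\theta):\ \pi\text{ is $N$-spread}\Big\}.
\end{equation}
The quantity in braces is the Bayes regret of a learner that sees no data. Thus $J$ involves neither estimators nor product measures.

By the Gibbs variational formula, (\ref{spread}) is equivalent to
\[
\sum_\theta\pi_\theta\exp\Big(N\int wp_\theta\,d\nu\Big)\le\Big(\int e^wp_\pi\,d\nu\Big)^N\quad\text{for all bounded $w$}.
\]
Once the mixture $P_\pi$ is fixed, (\ref{J}) is therefore a linear program in $\pi$.

In the leading case, $D(p_\rho\|p_\pi)=E\{g\,{\rm kl}(Q_\rho,Q_\pi)\}$, where kl is the Bernoulli divergence and $Q_\pi=\sum_\theta\pi_\theta Q_\theta$. Since ${\rm kl}(x,y)\ge2(x-y)^2$, the same variational formula shows that an $N$-spread prior satisfies
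\begin{equation}\label{subg}
\sum_\theta\pi_\theta\exp\left[E\{t\,(Q_\theta-Q_\pi)\}\right]\le\exp\left\{\frac{E(t^2/g)}{8N}\right\}
\end{equation}
for all bounded functions $t(L)$. Such a prior stays within the outcome space, and in no direction does it fluctuate more than the noise of inverse probability weighting.

\subsection{Characterizing the minimax regret}

Our main result is that spread priors account for all of the difficulty, and that each of them certifies a lower bound.

\begin{theorem}\label{main}
Assume (A1)--(A3). Let $0<\varepsilon<1$ and $k=\lceil\log_2(nB/\varepsilon^2)\rceil$. Then
\[
\frac{J(2n)-\varepsilon}{k}\ \le\ M_n\ \le\ J\left(\frac{n}{32k^3}\right)+\varepsilon .
\]
\end{theorem}

With $\varepsilon$ a negative power of $n$, $k$ is of order $\log(nB)$. Nothing in the comparison depends on the size or shape of $\Gamma$, on the dimension of $L$ or on a positivity constant.

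The lower bound is not a matter of showing that a spread prior is itself hard. Pairs of observations may reveal what single observations conceal. Instead, we impute the unknown law by its posterior mean, simulate a new sample from the imputed law, impute again, and so on. Each imputed law belongs to the model, by convexity, so each round raises the optimal risk by at most $M_n$. For a spread prior, each round also halves the bound on the information retained about $\theta$. After $k$ rounds almost nothing is left, and the whole gap in (\ref{J}) must have been paid. Appendix A gives the details.

The upper bound rests on the following fact, which makes no reference to the loss. Here $I$ denotes mutual information.

\begin{proposition}\label{structure}
Assume (A2), and let $N=n/(32k^3)$ with $k$ as above. For every prior there are a randomized statistic $W$ of the $n$ observations and a further variable $V$, both with finitely many values, such that
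\begin{itemize}
\item[(i)] $I(\theta;V|W)\le\varepsilon^2$;
\item[(ii)] the law of $\theta$ given $(W,V)$ is $N$-spread, for every value of $(W,V)$.
\end{itemize}
\end{proposition}

Thus the data can be used to remove every part of the prior that is not spread, up to a negligible amount of side information. The statistic $W$ is built in $k$ targeting steps, each on a fresh fold. A step first finds the fluctuations of the current fit that most violate (\ref{spread}), by solving an information bottleneck problem (Witsenhausen and Wyner, 1975; Tishby, Pereira and Bialek, 1999). It then draws one of these fluctuations according to a tempered likelihood, and forgets the rest of the fold. We show in Appendix B that the total violation can be halved at every step. The analysis of one step uses a PAC-Bayesian change of measure (Catoni, 2007; Xu and Raginsky, 2017). The use of logarithmically many fresh samples, and the word `spread', are borrowed from the combinatorial spread lemma (Alweiss et al., 2021; Mossel et al., 2025).

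\subsection{Choosing the loss function}

The dual of (\ref{J}) has a more familiar form. Let $\Gamma$ be finite, and let $\xi$ be Gaussian white noise on $L^2(\nu)$, so that $\xi(w)$ has variance $\int w^2d\nu$. Fix a working law $P_0\in\PP$. Choose a distribution $q$ on $\Gamma$, with risk $R_P(q)=\sum_mq_mR_P(m)$. For each $m\in\Gamma$, choose also a function $w_m(O)\in L^2(\nu)$, which serves as a surrogate for the loss difference between $q$ and $m$. The advantage of $m$ that this surrogate can miss is
\[
b_m=\sup_{P\in\PP}\Big\{R_P(q)-R_P(m)-\int w_m(p-p_0)\,d\nu\Big\}.
\]
Define
\[
C(N)=\sup_{P_0\in\PP}\ \inf_{q,w}\ E\max_{m\in\Gamma}\left\{N^{-1/2}\xi(w_m)+b_m\right\}.
\]

\begin{theorem}\label{dual}
Assume (A1) and (A2). Suppose also that $\Gamma$ is finite, that $p\ge1/B$ throughout the model, and that the set of pairs $(p,R_P)$ is closed in $L^2(\nu)\times\mathbb R^\Gamma$. Then $C(2BN)\le J(N)\le C\{N/(c^2B)\}$ for a universal constant $c$. Consequently,
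\[
\frac{C(4Bn)-\varepsilon}{k}\ \le\ M_n\ \le\ C\left(\frac{n}{32c^2Bk^3}\right)+\varepsilon .
\]
\end{theorem}

The proof is in Appendix C. In the leading case, the bound $p\ge1/B$ asks that $Q$ stay away from 0 and 1. It places no condition on $g$.

To interpret the result, take the loss (\ref{mse}) in the leading case. Let $q$ be the point mass at the best predictor $m_0$ under $P_0$, and let $w_m=A\,v_m(L)\{Y-Q_0(L)\}$. Then
\[
b_m=-\{R_{P_0}(m)-R_{P_0}(m_0)\}+\sup_QE\left[\{2(m-m_0)-g\,v_m\}(Q-Q_0)\right].
\]
The choice $v_m=2(m-m_0)/g$ gives the correction term of the doubly robust loss. It makes the supremum vanish, and leaves an offset complexity in the sense of Liang, Rakhlin and Sridharan (2015). That complexity can be arbitrarily large under weak overlap. Other choices of $v_m$ reduce the variance at the price of a bias, which is limited because $Q$ and $Q_0$ both lie in the outcome space. Theorem \ref{dual} states that the best trade-off of this kind, made separately for each $m$ and each working law, is attainable and cannot be improved, up to logarithms.

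\subsection{Estimating the nuisance parameters}\label{sec:nuisance}

Suppose now that $g$ is unknown, and that estimates $\hat g$ and $\hat Q$ have been trained on separate data. Following Balakrishnan, Kennedy and Wasserman (2023), we assume only that they have a given accuracy. Let $L=(L_0,U)$, where $L_0$ contains $Z$ and has a given law. The covariate $U$ is uniform on $[0,1]$, is independent of $L_0$, and is used by neither estimate. The model consists of all unconfounded laws with a dichotomous outcome such that
\begin{equation}\label{nuis}
E\{g(L)-\hat g(L_0)\}^2\le\epsilon_g^2,\qquad E\{Q(L)-\hat Q(L_0)\}^2\le\epsilon_Q^2 .
\end{equation}
The loss may be any $[0,1]$-valued function of $(m(Z),L_0,Y^1)$. This model is not convex, but its minimax regret is that of a convex one.

\begin{proposition}\label{agnostic}
Let $\PP^\circ$ be the set of laws of $(L_0,A,Y^1)$ that arise in model (\ref{nuis}), with observation $(L_0,A,AY)$. Then $\PP^\circ$ satisfies (A1) and (A2) with $B=3$, and it has the same minimax regret as model (\ref{nuis}).
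\end{proposition}

The proof, in Appendix D, adapts the argument of Robins and Ritov (1997). Theorem \ref{main} therefore also determines the minimax regret with black-box nuisance estimates, for every totally bounded class and without positivity. Bias due to nuisance errors needs no separate term. It enters (\ref{J}) through priors whose members share the same observed-data law, since these are $N$-spread for every $N$.

\section{Causal prediction under weak overlap}\label{sec:example}

We illustrate how $J$ is evaluated. In the leading case, let $Z$ be uniform on $[0,1]$, and let the propensity score be independent of $Z$, with $P\{g(L)\le t\}=t^\gamma$ for some $0<\gamma<1$. Inverse probability weighted outcomes then have infinite variance in general. We leave $Q$ unrestricted and use the loss (\ref{mse}). With $\psi_{jl}$ the Haar wavelets and $s>0$, let
\[
\Gamma=\Big\{\tfrac12+\sum_{j\ge0}\sum_{l=1}^{2^j}\beta_{jl}\psi_{jl}:\ |\beta_{jl}|\le a_j\Big\},\qquad a_j=\tfrac12(1-2^{-s})\,2^{-j(s+1/2)} .
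\]
Appendix D evaluates $J$ using only (\ref{subg}) and one product prior. By Theorem \ref{main}, up to logarithmic factors,
\begin{equation}\label{rate}
M_n\asymp\max\left\{n^{-2s\gamma/(s+\gamma+s\gamma)},\ n^{-s}\right\}.
\end{equation}
The two terms cross at $s=\gamma/(1+\gamma)$. For smoother classes, weak overlap slows the rate. For rougher classes, the exponent does not depend on $\gamma$. In the calculation, each resolution level calls for its own trimming of the propensity score.

\section{Discussion}

We have shown that, up to logarithmic factors, the difficulty of counterfactual prediction is a property of one observation. The answer takes the same form for all classes and bounded losses, with or without positivity, and with known or estimated propensity scores. It supplies the benchmark for the weighted and joint prediction problems raised by Vansteelandt and Morzywo{\l}ek (2023). It also makes studies easy to compare. If two ways of observing the same convex model give divergences $D(p\|p')$ that agree within constant factors, then their minimax regrets agree in the sense of Theorem \ref{main}, for all classes and losses.

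Three limitations remain. First, the optimal learner is obtained through the minimax theorem, and we make no claim about computing it. Second, the lower bound concerns learners that return a member of $\Gamma$. Predictors outside $\Gamma$ may do better under misspecification. Third, we have not determined which of the logarithmic factors are necessary. They include powers of $\log B$, which matter when the law of a high-dimensional covariate is left unrestricted.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 925--939.
\item Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Ann. Math.} 194, 795--815.
\item Anantharam, V., Gohari, A., Kamath, S. and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
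\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\item Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS.
\item Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A. and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. \emph{NeurIPS}.
\item \emph{Decision-entropy modulus: sharp complexity characterizations for offline bandits}. arXiv:2612.44285.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\item Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Ann. Statist.} 51, 879--908.
\item Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46, 1603--1629.
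\item Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14, 458--502.
\item Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.} 17, 3008--3049.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.
\item Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.
\item Luedtke, A. and Fukumizu, K. (2025). DoubleGen: debiased generative modeling of counterfactuals. arXiv:2509.16842.
\item Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2025). A Bayesian proof of the spread lemma. \emph{Random Structures Algorithms}.
\item Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.
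\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item Tishby, N., Pereira, F. C. and Bialek, W. (1999). The information bottleneck method. \emph{Proc. 37th Allerton Conference}.
\item van der Laan, L., Carone, M. and Luedtke, A. (2024). Combining T-learning and DR-learning. arXiv:2402.01972.
\item van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.
\item Vansteelandt, S. and Morzywo{\l}ek, P. (2023). Orthogonal prediction of counterfactual outcomes. arXiv:2311.09423.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
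\item Witsenhausen, H. and Wyner, A. (1975). A conditional entropy bound for a pair of discrete random variables. \emph{IEEE Trans. Inform. Theory} 21, 493--501.
\item Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
\end{list}

\section*{Appendix A}

This appendix collects some preliminaries and proves the lower bound of Theorem \ref{main}. Replacing $\Gamma$ by a finite $\eta$-net changes $M_n$ and $J$ by at most $\eta$. Letting $\eta\to0$, we may therefore take $\Gamma$ finite.

We use the Gibbs variational formula: for a probability measure $\alpha$ and a function $f$ that is bounded above,
\begin{equation}\label{gibbs}
\log\int e^fd\alpha=\sup_\beta\Big\{\int f\,d\beta-D(\beta\|\alpha)\Big\},
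\end{equation}
with the supremum attained at $d\beta\propto e^fd\alpha$. We also use Sion's (1958) theorem in the following form. If a function is affine and continuous in each of two arguments that range over convex sets, one of them compact, then its infimum over one argument and supremum over the other can be interchanged.

Let $\theta\sim\pi$, and let $O\sim p_\theta$ be a fresh observation. For any variable $W$ that is independent of $O$ given $\theta$, write $\pi_W$ for the law of $\theta$ given $W$. Then
\[
I(\theta;W)=E\,D(\pi_W\|\pi),\qquad I(O;W)=E\,D(p_{\pi_W}\|p_\pi).
\]
Moreover, $I(O;W)\le I(O;\theta)\le E\,D(p_\theta\|1)\le\log B$. Risks lie in $[0,1]$, so $|r(P_\rho)-r(P_\pi)|$ is at most the total variation distance between $\rho$ and $\pi$. The inequalities of Pinsker and Jensen thus give
\begin{equation}\label{pinsker}
r(P_\pi)-E\,r(P_{\pi_W})\le\{I(\theta;W)/2\}^{1/2}.
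\end{equation}

We measure the violation of (\ref{spread}) by
\[
\Delta_N(\pi)=\sup_W\{N\,I(O;W)-I(\theta;W)\}.
\]
This is non-decreasing in $N$ and lies in $[0,N\log B]$. The next lemma is standard; see Witsenhausen and Wyner (1975) and Anantharam et al.\ (2013).

\begin{lemma}\label{envelope}
(a) $\pi$ is $N$-spread if and only if $\Delta_N(\pi)=0$.

(b) For every $W$, $E\Delta_N(\pi_W)\le\Delta_N(\pi)-\{N\,I(O;W)-I(\theta;W)\}$.

(c) The supremum defining $\Delta_N(\pi)$ is attained by some $V$ with finitely many values, and each $\pi_V$ is $N$-spread.
\end{lemma}

\begin{proof}
(a) Averaging (\ref{spread}) over $\rho=\pi_W$ gives $\Delta_N(\pi)=0$. Conversely, fix $\rho\ll\pi$ and a small $t>0$. Let $W$ be dichotomous, with posterior $\rho$ with probability $t$ and posterior $(\pi-t\rho)/(1-t)$ otherwise. Then $I(\theta;W)=tD(\rho\|\pi)+O(t^2)$ and $I(O;W)\ge tD(p_\rho\|p_\pi)$. Divide by $t$ and let $t\to0$.

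(b) The function $\phi(\pi)=-\sum_\theta\pi_\theta\log\pi_\theta+N\int p_\pi\log p_\pi\,d\nu$ is continuous on the simplex, and
\[
N\,I(O;W)-I(\theta;W)=E\phi(\pi_W)-\phi(\pi).
\]
Every way of writing $\pi$ as a mixture of posteriors arises from some $W$. Hence $\Delta_N=\phi^*-\phi$, where $\phi^*$ is the least concave majorant of $\phi$. The claim follows from $E\phi^*(\pi_W)\le\phi^*(\pi)$.

(c) By compactness and Carath\'eodory's theorem, $\phi^*(\pi)$ is attained by a finite mixture. For the corresponding $V$, (b) gives $E\Delta_N(\pi_V)=0$. Now apply (a).
\end{proof}

We turn to the lower bound. Let $\pi$ be $2n$-spread. Draw $\theta\sim\pi$, and let $\rho_0$ be the point mass at $\theta$. For $j=0,\ldots,k-1$, draw a sample $S_j$ of $n$ i.i.d.\ observations from $p_{\rho_j}$, independently of the past given $\rho_j$. Let $\rho_{j+1}$ be the conditional law of $\theta$ given $S_j$ alone.

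The law of $\theta$ given $\rho_j$ is $\rho_j$, and $\theta\to\rho_j\to S_j$ is a Markov chain. Hence
\begin{equation}\label{tower}
E(\rho_j|S_j)=\rho_{j+1}.
\end{equation}
By (A1), $P_{\rho_j}\in\PP$. Take any learner $\hat m$, and let $M$ be its maximal regret. Since $R_P$ is affine in $P$, (\ref{tower}) gives
\[
M\ \ge\ E\,R_{P_{\rho_j}}\{\hat m(S_j)\}-E\,r(P_{\rho_j})\ \ge\ E\,r(P_{\rho_{j+1}})-E\,r(P_{\rho_j}).
\]
Summing over $j$ and taking the infimum over learners,
\begin{equation}\label{telescope}
E\,r(P_{\rho_k})-E\,r(P_\theta)\le kM_n .
\end{equation}

Next, put $d_j=E\,D(p_{\rho_j}\|p_\pi)$, so that $d_0\le\log B$. By data processing, and by comparison with the product density $p_\pi^{\otimes n}$,
\[
I(\theta;S_j)\le I(\rho_j;S_j)\le E\,D(p_{\rho_j}^{\otimes n}\|p_\pi^{\otimes n})=nd_j .
\]
Because $\pi$ is $2n$-spread, $d_{j+1}\le I(\theta;S_j)/(2n)\le d_j/2$. It follows that
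\[
I(\theta;S_{k-1})\le2^{1-k}n\log B\le2\varepsilon^2 .
\]
By (\ref{pinsker}), $r(P_\pi)-E\,r(P_{\rho_k})\le\varepsilon$. Adding (\ref{telescope}) and taking the supremum over $\pi$ gives $J(2n)\le kM_n+\varepsilon$. \qed

\section*{Appendix B}

This appendix proves Proposition \ref{structure} and the upper bound of Theorem \ref{main}. The key lemma shows that one fold of data does almost as well in the bottleneck problem as direct access to $\theta$.

\begin{lemma}\label{step}
Let $N>0$, $0<\delta\le1/2$ and $\Lambda\ge1$, and let $n'\ge2N\Lambda/\delta$ be an integer. For every prior $\pi$ there is a randomized statistic $W$ of $n'$ observations, with finitely many values, such that
\[
N\,I(O;W)-I(\theta;W)\ge\Delta_{(1-\delta)N}(\pi)-NBe^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
Put $N'=(1-\delta)N$ and $\lambda=N'/n'\le\delta/(2\Lambda)$. Let $V$ attain $\Delta_{N'}(\pi)$, and let $\mu$ be its law. Write $p_v$ for the density of $O$ given $V=v$. On $\{p_\pi>0\}$, define
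\[
\ell_v=\min\{\log(p_v/p_\pi),\Lambda\}\in[-\infty,\Lambda].
\]
Then $\int e^{\ell_v}p_\pi\,d\nu\le1$. Since $p_v\le B$ and $x\log_+(a/x)\le a$,
\begin{equation}\label{trunc}
E\,\ell_V(O)\ge I(O;V)-\int p_\pi\log_+(Be^{-\Lambda}/p_\pi)\,d\nu\ge I(O;V)-Be^{-\Lambda}.
\end{equation}
Given the sample $S=(O_1,\ldots,O_{n'})$, put
\[
T_v=\lambda\sum_{i=1}^{n'}\ell_v(O_i),\qquad\mathcal Z=\sum_v\mu_ve^{T_v},
\]
and draw $W=v$ with probability $\mu_ve^{T_v}/\mathcal Z$. We bound $E\log\mathcal Z$ from both sides.

For the lower bound, apply (\ref{gibbs}) with $\alpha=\mu$ and $\beta$ the law of $V$ given $\theta$. Taking expectations and using (\ref{trunc}),
\begin{equation}\label{low}
E\log\mathcal Z\ge N'E\,\ell_V(O)-I(\theta;V)\ge\Delta_{N'}(\pi)-NBe^{-\Lambda}.
\end{equation}
In particular, $\mathcal Z>0$ almost surely.

For the upper bound, the law of $W$ given $S$ attains the supremum in (\ref{gibbs}). Its expected divergence from $\mu$ is at least $I(S;W)=I(\theta;W)+I(S;W|\theta)$. Hence
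\[
E\log\mathcal Z\le E\,T_W-I(S;W|\theta)-I(\theta;W).
\]
Now apply (\ref{gibbs}) with $\alpha$ the law of $S$ given $\theta$, and $\beta$ its law given $(\theta,W)$. Using $\log x\le x-1$,
\[
E\,T_W-I(S;W|\theta)\le n'E\log\int e^{\lambda\ell_W}p_\theta\,d\nu\le n'E\left\{e^{\lambda\ell_W(O)}-1\right\}.
\]
With $F(x)=(1-\delta)(e^{\lambda x}-1)/\lambda$, we obtain
\begin{equation}\label{up}
E\log\mathcal Z\le N\,E\,F\{\ell_W(O)\}-I(\theta;W).
\end{equation}

We claim that $F(x)\le G(x):=\log\{\delta+(1-\delta)e^x\}$ for $-\infty\le x\le\Lambda$. Both functions vanish at 0, and
\[
\kappa(x):=\log\{F'(x)/G'(x)\}=\lambda x+\log(1-\delta+\delta e^{-x}).
\]
The function $\kappa$ is convex, with $\kappa(0)=0$ and $\kappa(\Lambda)\le\lambda\Lambda-\delta(1-e^{-1})\le0$. Hence $\kappa\le0$ on $[0,\Lambda]$ and $\kappa\ge0$ on $(-\infty,0]$. Integrating from 0 proves the claim.

It follows that $\int e^{F(\ell_v)}p_\pi\,d\nu\le\delta+(1-\delta)=1$ for each $v$. Apply (\ref{gibbs}) once more, with $\alpha$ the law of $O$ and $\beta$ its law given $W$. This gives $E\,F\{\ell_W(O)\}\le I(O;W)$. Combining this with (\ref{low}) and (\ref{up}) proves the lemma.
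\end{proof}

\begin{proof}[Proof of Proposition \ref{structure}]
If $N\le1$, every prior is $N$-spread by data processing, and $W$ and $V$ can be constant. Otherwise, put
\[
\delta=\frac1{2k},\qquad\Lambda=k,\qquad N_j=4N(1-\delta)^j\quad(j=0,\ldots,k),
\]
so that $N_k\ge2N$. Take $k$ disjoint folds of size $n'=\lceil n/(2k)\rceil\le n/k$. Since $n/(2k)=16Nk^2\ge2N_j\Lambda/\delta$, Lemma \ref{step} applies to each fold at each level $N_j$.

We construct $W_1,\ldots,W_k$ in turn. Let $\pi_j$ be the law of $\theta$ given $W_1,\ldots,W_j$, with $\pi_0=\pi$. Given these variables and $\theta$, fold $j+1$ is still an i.i.d.\ sample from $p_\theta$. There are two cases.

If $\Delta_{N_{j+1}}(\pi_j)\le\Delta_{N_j}(\pi_j)/2$, let $W_{j+1}$ be constant. Otherwise, let $W_{j+1}$ be the statistic of Lemma \ref{step} for the prior $\pi_j$ and level $N_j$, computed on fold $j+1$. In the second case, monotonicity in $N$ and Lemma \ref{envelope}(b) give
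\[
E\{\Delta_{N_{j+1}}(\pi_{j+1})|W_1,\ldots,W_j\}\le\Delta_{N_j}(\pi_j)-\Delta_{N_{j+1}}(\pi_j)+4NBe^{-k}.
\]
In both cases, this conditional expectation is therefore at most $\Delta_{N_j}(\pi_j)/2+4NBe^{-k}$. Iterating,
\[
E\Delta_{2N}(\pi_k)\le4N2^{-k}\log B+8NBe^{-k}\le12NB2^{-k}\le\varepsilon^2 .
\]

Let $W=(W_1,\ldots,W_k)$. Given $W$, let $V$ attain $\Delta_N(\pi_k)$. Lemma \ref{envelope}(c) gives (ii). Moreover, $N\,I(O;V|W)-I(\theta;V|W)=E\Delta_N(\pi_k)\ge0$. Hence
\[
I(\theta;V|W)\le2N\,I(O;V|W)-I(\theta;V|W)\le E\Delta_{2N}(\pi_k)\le\varepsilon^2,
\]
which is (i).
\end{proof}

We now prove the upper bound. Randomized learners form a convex, weak$^*$ compact subset of $L^\infty(\nu^{\otimes n})^\Gamma$. The regret under each $P$ is affine and continuous on this set. By Sion's theorem, $M_n$ is the supremum over priors of the smallest Bayes regret.

Fix a prior, and take $W$ and $V$ from Proposition \ref{structure}. Consider the learner that imputes the unknown law by $P_{\pi_W}$ and minimizes the imputed risk. Its Bayes regret is
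\[
\left\{E\,r(P_{\pi_W})-E\,r(P_{\pi_{W,V}})\right\}+\left\{E\,r(P_{\pi_{W,V}})-E\,r(P_\theta)\right\}.
\]
The first term is at most $\varepsilon$, by (i) and by (\ref{pinsker}) applied conditionally on $W$. The second is at most $J(N)$, by (ii). \qed

\section*{Appendix C}

This appendix proves Theorem \ref{dual}. Norms and inner products are those of $L^2(\nu)$. For densities with values in $[1/B,B]$,
\[
\|p-p'\|^2/(2B)\le D(p\|p')\le B\|p-p'\|^2 .
\]
Say that a prior has variance proxy $\sigma^2$ if $E\exp\langle w,p_\theta-p_\pi\rangle\le\exp(\sigma^2\|w\|^2/2)$ for all $w$. By (\ref{gibbs}), this is equivalent to $\|p_\rho-p_\pi\|^2\le2\sigma^2D(\rho\|\pi)$ for all $\rho$. Hence an $N$-spread prior has variance proxy $B/N$. Conversely, a prior with variance proxy $1/N$ is $N/(2B)$-spread.

We use Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.2). There is a universal $c$ with the following property. Let $(X_t)$ and $(G_t)$ be centred processes on a finite set, with $G$ Gaussian. If $Ee^{u(X_t-X_{t'})}\le Ee^{u(G_t-G_{t'})}$ for all $u,t,t'$, then $E\max_tX_t\le c\,E\max_tG_t$. The following version with offsets is due to van Handel (2025), building on Liu (2025). We include the short argument.

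\begin{lemma}\label{offset}
Let $X$ and $G$ be centred random vectors in $\mathbb R^\Gamma$, with $X$ bounded and $G$ Gaussian. Suppose that $Ee^{u'X}\le Ee^{u'G}$ for all $u\in\mathbb R^\Gamma$. Then $E\max_m(X_m+b_m)\le E\max_m(cG_m+b_m)$ for all $b\in\mathbb R^\Gamma$.
\end{lemma}

\begin{proof}
Take $j$ independent copies $X^{(i)}$ and $G^{(i)}$. For $t\in\Gamma^j$, put $X_t=\sum_iX^{(i)}_{t_i}$, and define $G_t$ and $b_t$ likewise. Partition $\Gamma^j$ into at most $(j+1)^{|\Gamma|}$ classes, according to how often each $m$ occurs in $t$. Then $b_t$ is constant on each class. By the bounded differences inequality, the maximum of $X_t$ over a class is sub-Gaussian about its mean, with scale $O(\sqrt j)$. Applying Talagrand's inequality within each class,
\[
E\max_t(X_t+b_t)\le E\max_t(cG_t+b_t)+O(\sqrt{j\log j}).
\]
Each expectation is $j$ times its value for one copy. Divide by $j$ and let $j\to\infty$.
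\end{proof}

To bound $J$, let $\pi$ be $N$-spread, and take $P_0=P_\pi$. For any $q$ and $w$, the definition of $b_m$ gives
\[
r(P_\pi)-E\,r(P_\theta)\le E\max_m\{R_{P_\theta}(q)-R_{P_\theta}(m)\}\le E\max_m\{\langle w_m,p_\theta-p_\pi\rangle+b_m\}.
\]
Apply Lemma \ref{offset} with $G_m=(B/N)^{1/2}\xi(w_m)$. This shows that $J(N)\le C\{N/(c^2B)\}$.

To bound $C$, fix $P_0$ and write $\xi_N=N^{-1/2}\xi$. Let $a=(a_m)$ range over the non-negative random vectors with $\sum_ma_m=1$, defined on the probability space of $\xi$. Put $\lambda_m=Ea_m$. Then $E\max_m\{\xi_N(w_m)+b_m\}$ is the supremum, over $a$ and over laws $P_m\in\PP$, of
\begin{equation}\label{lagr}
\sum_m\Big[E\{a_m\xi_N(w_m)\}+\lambda_m\{R_{P_m}(q)-R_{P_m}(m)-\langle w_m,p_m-p_0\rangle\}\Big].
\end{equation}
Use $a$ and the pairs $\lambda_m(p_m,R_{P_m})$ as variables. These range over a bounded, closed, convex subset of a Hilbert space, which is therefore weakly compact. Expression (\ref{lagr}) is affine and continuous in these variables, and also in $(q,w)$. By Sion's theorem, we may take the infimum over $(q,w)$ first.

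That infimum is $-\infty$ unless
\begin{equation}\label{coupling}
\lambda_m\langle w,p_m-p_0\rangle=E\{a_m\xi_N(w)\}\quad\text{for all $m$ and $w$}.
\end{equation}
Suppose that (\ref{coupling}) holds, and regard $\lambda$ as a prior on the list $(P_m)$. The infimum then equals
\[
r(P_\lambda)-\sum_m\lambda_mR_{P_m}(m)\le r(P_\lambda)-\sum_m\lambda_m\,r(P_m).
\]
Summing (\ref{coupling}) over $m$ gives $p_\lambda=p_0$. By Jensen's inequality,
\[
\sum_m\lambda_me^{\langle w,p_m-p_0\rangle}\le\sum_mE\{a_me^{\xi_N(w)}\}=e^{\|w\|^2/(2N)} .
\]
Thus $\lambda$ has variance proxy $1/N$, and so $C(N)\le J\{N/(2B)\}$. The bounds on $M_n$ now follow from Theorem \ref{main}. \qed

\section*{Appendix D}

This appendix proves Proposition \ref{agnostic} and the rate (\ref{rate}).

\begin{proof}[Proof of Proposition \ref{agnostic}]
Take two pairs $(g,Q)$ that satisfy (\ref{nuis}), and $0<t<1$. Use a rescaled copy of the first on $\{U\le t\}$ and of the second on $\{U>t\}$. The resulting pair satisfies (\ref{nuis}), and it induces the corresponding mixture for $(L_0,A,Y^1)$. This proves (A1). For (A2), let $\nu$ be the law of $L_0$ times the uniform law on the three values of $(A,AY)$.

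A learner may ignore $U$, so the minimax regret in model (\ref{nuis}) is at most that in $\PP^\circ$. Conversely, take a learner with maximal regret $M$ in model (\ref{nuis}), and fix $(g,Q)$. For an integer $K$ and independent uniform shifts $\omega_1,\ldots,\omega_K$, put
\[
T_\omega(u)=Ku+\omega_{\lceil Ku\rceil}\pmod 1 .
\]
This map preserves the uniform law. Replacing $U$ by $T_\omega(U)$ inside $(g,Q)$ therefore preserves both (\ref{nuis}) and the law of $(L_0,A,Y^1)$.

With probability at least $1-n^2/K$, the integers $\lceil KU_i\rceil$ are distinct. In that event, after averaging over $\omega$, the $T_\omega(U_i)$ are i.i.d.\ uniform and independent of the $U_i$. The sample is thus within total variation $n^2/K$ of a sample from $\PP^\circ$ to which independent uniform variables have been appended. Running the learner with simulated $U_i$ gives regret at most $M+n^2/K$ in $\PP^\circ$. Let $K\to\infty$.
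\end{proof}

We turn to Section \ref{sec:example}, where constants may depend on $s$ and $\gamma$. The class $\Gamma$ consists of $[0,1]$-valued functions and is totally bounded in supremum norm. With $u_{jl}=E\{\psi_{jl}(Z)Q(L)\}$,
\[
r(P)=\tfrac14-\sum_{j,l}H_j(u_{jl}),\qquad H_j(u)=\max_{|\beta|\le a_j}(2\beta u-\beta^2).
\]
For $N\ge2$, put
\[
h_j=2^{-j},\qquad\tau_j=\min\{1,(Nh_j)^{-1/(1+\gamma)}\},\qquad e_j=\min(\tau_j^{2\gamma},h_j^s\tau_j^\gamma).
\]

Let $\pi$ be $N$-spread, and split $u_{jl}$ according to whether $g\le\tau_j$. The part with $g\le\tau_j$ is at most $h_j^{1/2}\tau_j^\gamma$ in absolute value. The other part vanishes if $\tau_j=1$. Otherwise, by (\ref{subg}), its prior variance is at most
\[
E\{g^{-1}1(g>\tau_j)\}/(4N)\lesssim\tau_j^{\gamma-1}/N=h_j\tau_j^{2\gamma}.
\]
Thus $u_{jl}$ has prior variance $\sigma_{jl}^2\lesssim h_j\tau_j^{2\gamma}$. Since $|H_j'|\le2a_j$ and $H_j'$ is 2-Lipschitz, this coefficient contributes at most $\min(\sigma_{jl}^2,2a_j\sigma_{jl})$ to (\ref{J}). Hence $J(N)\lesssim\sum_je_j\lesssim\log N\,\max_je_j$.

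Conversely, fix $j$. With independent uniform signs $\zeta_l$, let
\[
Q=\tfrac12+\tfrac14\,1(g\le\tau_j)\,h_j^{1/2}\sum_l\zeta_l\psi_{jl}(Z).
\]
We have ${\rm kl}(x,\tfrac12)\le4(x-\tfrac12)^2$ and $\sum_l(E_\rho\zeta_l)^2\le2D(\rho\|\pi)$. Therefore
\[
D(p_\rho\|p_\pi)\le\tfrac12h_j\tau_j^{1+\gamma}D(\rho\|\pi)\le D(\rho\|\pi)/N,
\]
so this prior is $N$-spread. Its mean is $Q_\pi=1/2$, and $|u_{jl}|=h_j^{1/2}\tau_j^\gamma/4$ for each $l$. As $H_j(u)\ge\min(u^2,a_j|u|)$, we obtain $J(N)\gtrsim e_j$.

Finally, the two terms in $e_j$ cross at $h_j\asymp N^{-\gamma/(s+\gamma+s\gamma)}$, where $e_j\asymp N^{-2s\gamma/(s+\gamma+s\gamma)}$. At coarser levels $e_j$ is smaller. At finer levels it is monotone until $h_j\asymp1/N$, where $e_j\asymp N^{-s}$, and it decreases thereafter. This determines $\max_je_j$, and Theorem \ref{main} with $\varepsilon=1/n$ gives (\ref{rate}). \qed

\end{document}
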